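# Sharp Last-Iterate Rates in Co-coercive Games with Uncoordinated Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case last-iterate rate of vanilla stochastic gradient descent in co-coercive games when every player chooses its own polynomial stepsize. Existing last-iterate bounds require a common stepsize. We allow different constants, offsets and decay exponents, and noise whose variance grows with the iterates. We characterize the choices of exponents that admit a dimension-free guarantee, and for each of them we prove upper and lower bounds that agree up to a constant factor. With bounded variance, every choice of exponents in $(1/2,1)$ gives a polynomial rate. With growing variance, this holds exactly when $5b_{\min}>1+2b_{\max}$. The rate involves the intermediate exponents as well as the extreme ones, and it is polynomially slower than the time-average rate whenever two exponents differ. The upper bound also holds in $L^q$ when the noise has $q\ge2$ moments.

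## I. Introduction

Gradient play is attractive in multi-agent systems because it requires little communication. Each agent observes a noisy gradient of its own utility and moves in that direction. A basic question is how quickly the profile actually played, the last iterate, approaches equilibrium.

Chandak, Tamizholi and Bambos [1] studied this question for vanilla stochastic gradient descent (SGD) in co-coercive games. For a common stepsize of order $t^{-b}$, they bounded the mean-square residual, with best rate $O(t^{-1/3}\log t)$. Tamizholi, Chandak and Singh [2] improved the bound to $O(t^{-(1-b)})$ for every $b\in(1/2,1)$ and proved that this is optimal. Both results require the players to agree on one stepsize sequence, which independent learners have no reason to do.

We remove this requirement. Player $n$ uses the stepsize $c_n(t+T_n)^{-b_n}$, so the ratio between two players' stepsizes may diverge. The game class and the algorithm are those of [1], and our noise model contains theirs. We find the exact worst-case order of the last-iterate residual, including logarithmic factors. For a common stepsize, our bound recovers that of [2] and extends it to higher moments. For different exponents, it is to our knowledge the first last-iterate rate in co-coercive games.

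The difficulty is that a gradient step is now nonexpansive only in a norm that changes with time. A disturbance can wait among slow players, grow as it passes to fast players, and return to slow players as a large residual. We control this effect with a weighted integral of the increments of the trajectory.

### A. Related Work

Last-iterate rates in co-coercive games were obtained under relative noise in [3]. With a common stepsize, the dynamics are a stochastic Krasnosel'skii–Mann iteration, and non-vanishing noise is treated in [1], [2], [4], [5]. The closest result to ours is [2, Theorem 3]. Better sample complexity is possible for modified algorithms [6], which we do not consider.

Learning on several time scales has a long history [7], [8]. Partially coordinated stepsizes are analyzed asymptotically for regularized methods in [9]. Finite-time bounds for two time scales with a nonexpansive slow map appear in [10], where the fast map is contractive. We allow any number of time scales and assume no contraction.

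Several ingredients have earlier origins. Replacing the iterates by a smoother auxiliary path follows [1], [4], and inequality (13) is a weighted continuous-time form of the argument for [1, Lemma 4(c)]. Comparing a solution with itself at two times adapts Kruzhkov's doubling of variables [11]. Shift operators are known hard instances for fixed-point iterations [12]. Tuning each noise injection to the remaining horizon is an idea from [2, Example 2].

### B. Outline and Notation

Sections II and III describe the games and the dynamics. Section IV states the results, Section V outlines the proofs, and Section VI concludes. Complete proofs are in the appendices.

The Euclidean norm is $\|\cdot\|$. We write $\|x\|_W^2=\langle x,Wx\rangle$ and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. Positive constants $c,C$ may change from line to line.

## II. Co-coercive Games

There are $N$ players. Player $n$ chooses $x_n\in\mathbb R^d$ and has a continuously differentiable utility $u_n(x)$, where $x=(x_1,\dots,x_N)$. Let $v_n=\nabla_{x_n}u_n$ and $v=(v_1,\dots,v_N)$.

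**Definition 1.** For $\lambda>0$, the game is $\lambda$-co-coercive if
$$\langle x'-x,\,v(x')-v(x)\rangle\le-\lambda\|v(x')-v(x)\|^2\qquad\text{for all }x,x'.$$

In such a game, $v$ is $(1/\lambda)$-Lipschitz and each utility is concave in the player's own action. The Nash equilibria therefore form the set $\mathcal X^*=\{x:v(x)=0\}$.

**Assumption 1.** The game is $\lambda$-co-coercive and has an equilibrium $x^*$.

### A. Example: Imitation Chains

Place scalar variables at sites $1,\dots,m$ and set $x^{(m+1)}=0$. Assign the sites to players so that nobody owns two adjacent sites, and let
$$u_n(x)=-\frac1{4\lambda}\sum_{i\text{ owned by }n}\bigl(x^{(i)}-x^{(i+1)}\bigr)^2 .$$
Then $v(x)=(S-I)x/(2\lambda)$, where $S$ is the shift. Since $\|S\|\le1$, we have $\langle x,(I-S)x\rangle\ge\frac12\|(I-S)x\|^2$. The game is thus $\lambda$-co-coercive, and its only equilibrium is $0$. The same is true of several chains played side by side. One-site chains can be added to give all players the same dimension.

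## III. Stochastic Gradient Dynamics and Noise Model

Starting from a deterministic profile $x_0$, each player takes a noisy gradient step with its own stepsize $\beta_{n,t}$. In vector form,
$$x_{t+1}=x_t+B_t\bigl(v(x_t)+M_{t+1}\bigr),\qquad B_t=\operatorname{diag}(\beta_{n,t}I_d).\tag{1}$$

**Assumption 2.** The noise is adapted to a filtration $(\mathcal F_t)$. For some $q\ge2$, $\sigma>0$ and $\chi\in\{0,1\}$,
$$\mathbb E[M_{t+1}\mid\mathcal F_t]=0,\qquad \mathbb E[\|M_{t+1}\|^q\mid\mathcal F_t]^{2/q}\le\sigma^2(1+\chi\|x_t\|^2).$$

The model of [1] is the case $q=2$, $\chi=1$. Taking $q=2$, $\chi=0$ gives bounded variance.

## IV. Main Results

**Assumption 3.** Player $n$ uses $\beta_{n,t}=c_n(t+T_n)^{-b_n}$, where $c_n>0$, $T_n\ge1$, $b_n\in(1/2,1)$ and $\beta_{n,0}\le\lambda$.

Let $0<\alpha_1<\dots<\alpha_K<1/2$ be the distinct values of $1-b_n$. Player $n$ has *level* $j$ if $1-b_n=\alpha_j$, so level $1$ is the slowest.

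Constants in the upper bounds depend only on $\lambda,\sigma,q,\|x_0\|,\|x^*\|$, the $\alpha_j$, and $\min c_n$, $\max c_n$, $\max T_n$. They do not otherwise depend on the game, on $N$ or on $d$.

We begin with the time average, which behaves as if everyone used the slowest stepsize.

**Theorem 1.** Under Assumptions 1–3, for all $t\ge0$,
$$\frac1{t+1}\sum_{k=0}^t\mathbb E\|v(x_k)\|^2\le C(t+1)^{-\alpha_1}.$$

To describe the last iterate, define
$$\theta_j=\frac{\alpha_{j+1}}{2\alpha_{j+1}-\alpha_j},\qquad \mu=\frac{\alpha_1}2\prod_{j=1}^{K-1}\theta_j,\qquad \nu=1-\frac32\alpha_K-\chi(\alpha_K-\alpha_1),$$
and
$$\mathcal R(t)=\begin{cases}t^{-(\alpha_1-\alpha_K/2)}\bigl(t^{-\mu}+t^{-\nu}\log t\bigr),&\alpha_K<2\alpha_1,\\[3pt] t^{-\mu}+t^{-\nu},&\alpha_K\ge2\alpha_1.\end{cases}$$
The exponent $\mu$ comes from the initial condition and $\nu$ from the noise. The following is our main result.

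**Theorem 2.** Suppose Assumptions 1–3 hold and $\nu>0$. Then, for all $t\ge2$,
$$\mathbb E\|v(x_t)\|^2\le\|v(x_t)\|_{L^q}^2\le C\,\mathcal R(t).$$

Neither the rate nor the condition $\nu>0$ can be improved.

**Theorem 3.** Fix $\lambda,\sigma,\chi$ and, for each level, a stepsize sequence as in Assumption 3. Whatever the sign of $\nu$, there is $c>0$ with the following property. For every sufficiently large $t$, there exist a quadratic $\lambda$-co-coercive game with two players per level and $\mathcal X^*=\{0\}$, a profile with $\|x_0\|\le1$, and noise satisfying Assumption 2 for every $q$, such that
$$\mathbb E\|v(x_t)\|^2\ge c\,\mathcal R(t).$$

The game in Theorem 3 and its dimension depend on $t$. Optimality therefore refers to dimension-free bounds, which is the type proved in [1], [2].

**Equal exponents.** For $K=1$, $\mathcal R(t)$ has order $t^{-(1-b)}$. With a common stepsize and $q=2$, this is the known bound of [2].

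**When a rate exists.** If $\chi=0$, then $\nu>1/4>\mu$, so every choice of exponents gives a polynomial rate. If $\chi=1$, then $\nu>0$ is equivalent to $5b_{\min}>1+2b_{\max}$. In particular, it suffices that each player separately chooses $b_n\ge3/5$.

**The cost of different exponents.** For $K\ge2$, the last iterate is polynomially slower than the time average. Inserting an intermediate level strictly decreases $\mu$, because $1/\theta_j=2-\alpha_j/\alpha_{j+1}$ and $(2-x)(2-y)>2-xy$ for $x,y\in(0,1)$. The table gives examples for $\chi=1$.

| Exponents $b_n$ in use | Worst-case $\mathbb E\Vert v(x_t)\Vert^2$ |
|---|---|
| $0.55,\ 0.6$ | $\Theta(t^{-0.355})$ |
| $0.7$ | $\Theta(t^{-0.3})$ |
| $0.6,\ 0.7$ | $\Theta(t^{-0.22})$ |
| $0.6,\ 0.65,\ 0.7$ | $\Theta(t^{-13/60})$ |
| $0.6,\ 0.9$ | $\Theta(t^{-1/35})$ |
| $0.55,\ 0.9$ | unbounded |

**Pathwise bounds.** By Theorem 2 and Markov's inequality, $\|v(x_t)\|^2\le C\delta^{-2/q}\mathcal R(t)$ with probability at least $1-\delta$. If Assumption 2 holds for every $q$, with $\sigma$ depending on $q$, the Borel–Cantelli lemma gives $\|v(x_t)\|^2=O(t^\epsilon\mathcal R(t))$ almost surely for every $\epsilon>0$.

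## V. Proof Outline

Lemmas 1–5 are stated under Assumptions 1–3. All lemmas are proved in Appendix II. Put
$$\eta=\nu+\alpha_K/2=1-\alpha_K-\chi(\alpha_K-\alpha_1),$$
so that $\alpha_1<\eta\le1-\alpha_K$. The first lemma limits the growth of the iterates.

**Lemma 1.**

(a) For $k\ge1$, $\|x_k-x^*\|_{L^q}^2\le Ck^{\alpha_K-\alpha_1}$ and $\|B_k^{1/2}M_{k+1}\|_{L^q}^2\le Ck^{-\eta}$.

(b) $\sum_{k\ge0}(k+1)^{\alpha_1-1}\mathbb E\|v(x_k)\|^2\le C$.

Next we replace the iteration by a differential equation with small forcing. Fix an integer $t\ge8$ and let
$$B(s)=\operatorname{diag}(c_ns^{-b_n}I_d),\qquad \gamma(s)=\frac1s+\frac1{t+1-s}.$$

**Lemma 2.** There is a random path $z$ on $[1,t]$, with $z(1)=x_1$ and $\dot z=B(s)v(z)+U(s)$, such that
$$\|B(s)^{-1/2}U(s)\|_{L^q}^2\le Cs^{-\eta}\gamma(s),\qquad \|x_t-z(t)\|_{L^q}^2\le Ct^{-\eta}.$$

The rest of the upper bound is a deterministic argument in a Hilbert space of random vectors. We may assume that $v(x_t)$ is not almost surely zero. Give that space the norm
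$$|X|^2=\mathbb E[\pi\|X\|^2],\qquad \pi=\bigl(\|v(x_t)\|/\|v(x_t)\|_{L^q}\bigr)^{q-2},$$
with $\pi=1$ if $q=2$. By Hölder's inequality, $|X|\le\|X\|_{L^q}$, with equality for $X=v(x_t)$. The map $v$, acting pointwise, still satisfies Definition 1. Weighted norms $|\cdot|_W$ are defined as before.

Pass to logarithmic time $r=\log s$ and set $\Lambda(r)=e^rB(e^r)$. Let $y$ solve, for all $r\ge0$,
$$y'=\Lambda(r)g+f,\qquad g=v(y),\qquad y(0)=x_1,\tag{2}$$
where $f(r)=e^rU(e^r)$ if $e^r\le t/2$ and $f(r)=0$ otherwise. Lemma 2 gives
$$|f(r)|^2_{\Lambda(r)^{-1}}\le Ce^{-\eta r}.\tag{3}$$
Both $y$ and $g$ are locally Lipschitz, and differential inequalities below hold almost everywhere.

A subscript $j$ on $y$ or $g$ selects the players of level $j$. For $0\le\delta\le2$ and $\omega\ge1$, define
$$Q_j(r,\delta)=|y_j(r+\delta)-y_j(r)|^2_{\Lambda(r)^{-1}},\qquad Q=\sum_jQ_j,$$
$$A(r,\omega)=\int_{1/\omega}^2\frac{Q(r,\delta)}{\delta^2}\,d\delta,\qquad \bar A(r,\omega)=\omega e^{-\eta r}+\sup_{r\le r'\le r+1}A(r',\omega).$$
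The weight $\delta^{-2}$ is chosen because it compensates for the change of norm at all levels simultaneously.

Let $\phi$ be the symmetric triangular probability density on $[1,2]$, and let $\phi_\omega(\delta)=\omega\phi(\omega\delta)$. Set
$$D(r,\omega)=\int\phi_\omega(\delta)|g(r+\delta)-g(r)|^2d\delta,\qquad E_i(r)=\sum_{j\le i}|g_j(r)|_{\Lambda(r)}^2,\qquad \omega_i(r)=e^{\alpha_ir/2}.$$

**Lemma 3.**

(a) Both $Q(r,\delta)$ and $\int_r^{r+1}|g|^2$ are at most $Ce^{-\alpha_1r}$.

(b) If $\omega(r)\ge1$ and $\omega'=\alpha_i\omega$ on an interval, then on that interval
$$\frac d{dr}A(r,\omega(r))\le C\Bigl(e^{-\alpha_1r}+\sqrt{\omega e^{-\eta r}A}+\omega\sum_{j<i}Q_j(r,1/\omega)\Bigr).$$

(c) For all $r\ge0$, $\omega\ge1$ and $i$,
$$\int_r^{r+1}D(r',\omega)\,dr'\le\frac{C\bar A(r,\omega)}\omega,\qquad \int_r^{r+1}E_i\le C\omega_i(r)\bar A(r,\omega_i(r)).$$

Only levels slower than $i$ appear in the sum in (b). This permits an induction over levels, which produces the product in $\mu$.

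**Lemma 4.** Suppose $\nu>0$ and let $a=\min\{\mu,\nu\}$. For $\omega_1(r)\le\omega\le\omega_K(r)$,
$$\bar A(r,\omega)\le Ce^{-ar}\bigl(\omega/\omega_K(r)\bigr)^{2a/\alpha_K}.$$

We then convert these averaged estimates into a bound at one time and restore the forcing on $[t/2,t]$.

**Lemma 5.** If $\nu>0$, then $|v(z(t))|^2\le C\mathcal R(t)$.

For the lower bound, we use imitation chains whose sites have prescribed levels. Two players per level suffice, one owning the odd sites and one the even sites. Let $p_{j,k}\le1/2$ be the level-$j$ stepsize at time $k$ divided by $2\lambda$.

Consider a random walk that runs backward in time. From a level-$j$ site at time $k+1$, it moves one site to the right with probability $p_{j,k}$ and otherwise stays. The site beyond the end of the chain is absorbing and has value zero. Without noise, (1) says that $x_t^{(i)}$ is the expected value of $x_{k_0}$ at the position reached at time $k_0$ by the walk from $(i,t)$.

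**Lemma 6.** Let $t$ be large, and let site $i_0$ be immediately preceded by $t$ sites of level $1$. Let $J$ be an interval of sites, and let $k_0<t'<t$ with $t'\ge t/2$. Suppose each of the following has probability at least $7/8$ at time $k_0$:

- the walk from $(i_0,t)$ lies in $J$;
- the walk from $(i_0,t')$ lies strictly to the left of $J$.

Then the noiseless run from $x_{k_0}=(\#J)^{-1/2}\mathbf 1_J$ satisfies
$$\|v(x_t)\|^2\ge\frac{c}{\#J\,\bigl(1+(t-t')t^{\alpha_1-1}\bigr)}.$$

## VI. Conclusion

Last-iterate guarantees for vanilla SGD in co-coercive games do not require a common stepsize. For individually chosen polynomial stepsizes, a dimension-free rate exists exactly when $\nu>0$, and its order is $\mathcal R(t)$. The optimal rate in a fixed dimension, and the case of stepsizes that adapt to the observed gradients, are not addressed here.

## Appendix I. Proofs for Theorems 1, 2, 3

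### A. Proof for Theorem 1

In Lemma 1(b), keep the terms with $k\le t$ and use $(k+1)^{\alpha_1-1}\ge(t+1)^{\alpha_1-1}$. ∎

### B. Proof for Theorem 2

For $t<8$, use Lemma 1(a) and the Lipschitz property of $v$. For $t\ge8$, Lemmas 2 and 5 give
$$\|v(x_t)\|_{L^q}^2=|v(x_t)|^2\le2|v(z(t))|^2+2\lambda^{-2}|x_t-z(t)|^2\le C\mathcal R(t)+Ct^{-\eta}.$$
Since $\eta=\nu+\alpha_K/2\ge\nu+\max\{0,\alpha_1-\alpha_K/2\}$, the last term is $O(\mathcal R(t))$. ∎

### C. Proof for Theorem 3

We treat the two terms of $\mathcal R(t)$ separately. Write $p_{j,k}\sim\kappa_jk^{\alpha_j-1}$ and $P_j(s)=\sum_{0\le k<s}p_{j,k}$. Within a level-$j$ segment, the moves of the walk are independent Bernoulli variables. Their sum over $s'\le k<s$ has mean $P_j(s)-P_j(s')$, and its variance is at most its mean.

**The term containing $\mu$.** Take zero noise. Define
$$t_K=t,\qquad t_j=t_{j+1}^{\theta_j},\qquad h_j=t_j^{1-\alpha_j/2},\qquad w_j=\kappa_jt_j^{\alpha_j/2}.$$
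We have $h_j=o(t_j)$ and, for $j\ge2$, $t_{j-1}^{\alpha_j-\alpha_{j-1}/2}=t_j^{\alpha_j/2}$. Hence, uniformly for bounded $\xi$,
$$\begin{aligned}P_j(t_j+\xi h_j)&=P_j(t_j)+(\xi+o(1))w_j,\\ P_j(t_{j-1}+\xi h_{j-1})&=P_j(t_{j-1})+(\xi+o(1))w_j\qquad(j\ge2).\end{aligned}\tag{4}$$

Build a chain from left to right. Start with $t$ sites of level $1$, and call the next site $i_0$. From $i_0$ on, place segments of levels $K,K-1,\dots,1$. Segment $j\ge2$ has $m_j=\lceil P_j(t_j)-P_j(t_{j-1})\rceil$ sites, and the final segment has $t$ sites.

Suppose the walk enters segment $j\ge2$ at time $t_j+\xi h_j$. By (4), its Bernoulli sum down to time $t_{j-1}+(\xi\pm H)h_{j-1}$ has mean $m_j\mp(H+o(1))w_j$ and variance $O(w_j^2)$. Fix a large constant $H$. By Chebyshev's inequality, for large $t$ and with probability at least $1-1/(8K)$, the walk enters the next segment at a time
$$t_{j-1}+\xi'h_{j-1}\qquad\text{with }|\xi'-\xi|\le H.$$
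Likewise, a walk that enters the final segment at time $t_1+\xi h_1$ advances $P_1(t_1)+\xi'w_1$ sites in it by time $0$, where $|\xi'-\xi|\le H$ with the same probability.

Let $J$ consist of the sites of the final segment with $|\xi'|\le KH$, and let $t'=\lfloor t-3KHh_K\rfloor$. The walks from $(i_0,t)$ and $(i_0,t')$ start with $\xi=0$ and $\xi=-3KH+o(1)$, respectively. The strong Markov property and a union bound over the $K$ segments verify the hypotheses of Lemma 6 with $k_0=0$. Since $\#J=O(w_1)=O(t^\mu)$,
$$\|v(x_t)\|^2\ge\frac{c\,t^{-\mu}}{1+t^{\alpha_1-\alpha_K/2}}.$$
This is the first term of $\mathcal R(t)$, up to a constant.

**The term containing $\nu$.** If $\nu>\mu$, the first term dominates and we are done. Otherwise $\chi=1$ and $K\ge2$. We use two chains: the first makes the iterates large, and the second receives the noise. Players of other levels own only one-site chains at rest.

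The first chain has $t$ sites of level $K$, followed by $m=\lceil2P_1(t)\rceil$ sites of level $1$. It receives no noise. Its initial value is $m^{-1/2}$ on the level-$1$ sites and zero elsewhere.

Start a walk at a time $k\in[t/2,t]$ from a level-$K$ site within distance $P_K(t/2)/2$ of the level-$1$ part. By Chebyshev's inequality, it reaches that part with probability $1-o(1)$. By Markov's inequality, it then leaves the chain with probability at most $1/2$. At least $ct^{\alpha_K}$ sites therefore have value at least $m^{-1/2}/3$. The deterministic norm $Z_k$ of this chain thus satisfies
$$Z_k^2\ge ct^{\alpha_K-\alpha_1}\qquad(t/2\le k\le t).\tag{5}$$

The second chain starts at zero. It has $t$ sites of level $1$, followed by $t$ sites of level $K$ beginning at $i_0$. Consider integer lags $\ell\in[\ell_0,t/3]$, where $\ell_0=t^{1+\alpha_K-2\alpha_1}$ if $\alpha_K<2\alpha_1$ and $\ell_0=t/4$ otherwise. Put $w(\ell)=(\ell t^{\alpha_K-1})^{1/2}$, which tends to infinity uniformly over this range.

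The position at time $t-\ell$ of the walk from $(i_0,t)$ has variance $O(w(\ell)^2)$. For a large constant $H$, let $J$ be the sites within $Hw(\ell)$ of its mean. Put $t'=t-\lceil H'w(\ell)t^{1-\alpha_K}\rceil$, so that $t-t'=o(\ell)$. If the constant $H'$ is large enough, starting at time $t'$ lowers the mean by at least $3Hw(\ell)$.

Chebyshev's inequality and Lemma 6 now give a unit vector $\mathbf e_\ell$, supported on level $K$, whose noiseless run from time $t-\ell$ has squared residual at time $t$ at least
$$\frac c{w(\ell)\bigl(1+w(\ell)t^{\alpha_1-\alpha_K}\bigr)}.$$

Take $M_{t-\ell}=\pm\sigma Z_{t-\ell-1}\mathbf e_\ell$ with independent fair signs, and zero noise at all other times. Then $\|M_{k+1}\|\le\sigma\|x_k\|$, so Assumption 2 holds for every $q$. By linearity, independence and (5),
$$\mathbb E\|v(x_t)\|^2\ge c\,t^{3\alpha_K-\alpha_1-2}\sum_\ell\frac1{w(\ell)\bigl(1+w(\ell)t^{\alpha_1-\alpha_K}\bigr)}.$$

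If $\alpha_K\ge2\alpha_1$, the sum is at least $ct^{1-\alpha_K/2}$, which gives $ct^{-\nu}$. If $\alpha_K<2\alpha_1$, then $w(\ell)t^{\alpha_1-\alpha_K}\ge1$ and each summand is at least $t^{1-\alpha_1}/(2\ell)$. This gives
$$c\,t^{3\alpha_K-2\alpha_1-1}\log t=c\,t^{-(\alpha_1-\alpha_K/2)-\nu}\log t.$$
Choosing the worse of the two instances proves the theorem. ∎

## Appendix II. Proofs from Section V

We use the following inequality from [13]. If $q\ge2$, $X,Y\in L^q$ and $\mathbb E[Y\mid X]=0$, then
$$\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2.\tag{6}$$
It is stated there for real variables. The vector case follows by taking inner products with an independent standard Gaussian vector.

### A. Proof for Lemma 1

Let $W_k=(k+1)^{\alpha_1-1}B_k^{-1}$. Since $T_n\ge1$ and $b_n\le1-\alpha_1$, we have $W_{k+1}\preceq W_k$. Also $W_k\succeq c(k+1)^{\alpha_1-\alpha_K}I$. Co-coercivity and $B_k\preceq\lambda I$ give
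$$\|x_k+B_kv(x_k)-x^*\|_{W_k}^2\le\|x_k-x^*\|_{W_k}^2-\lambda(k+1)^{\alpha_1-1}\|v(x_k)\|^2.\tag{7}$$

Put $V_k=\|W_k^{1/2}(x_k-x^*)\|_{L^q}^2$. By (6), (7) and Assumption 2,
$$V_{k+1}\le V_k+C(k+1)^{\alpha_1+\alpha_K-2}\bigl(1+(k+1)^{\alpha_K-\alpha_1}V_k\bigr)\le V_k+C(k+1)^{2\alpha_K-2}(1+V_k).$$
The coefficients are summable, so $V_k\le C$. This proves the first bound in (a), and Assumption 2 gives the second.

For (b), take expectations in (7) and keep the negative term. The noise adds at most $C(k+1)^{\alpha_1-1-\eta}$ at step $k$. This is summable because $\eta>\alpha_1$, so telescoping proves (b). ∎

### B. Proof for Lemma 2

For $s\in[k,k+1)$, let $\bar x(s)=x_k+(s-k)B_kv(x_k)$. Define $z$ by the stated equation with
$$U=\gamma\zeta,\qquad \zeta=\bar x-z.$$
On $[k,k+1]$, the path $z$ is $\mathcal F_k$-measurable. Between integer times,
$$\dot\zeta=B(s)\bigl(v(x_k)-v(z)\bigr)+(B_k-B(s))v(x_k)-\gamma\zeta.$$

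We differentiate $\|\zeta\|^2_{B(s)^{-1}}$. The change of norm contributes at most $s^{-1}\|\zeta\|^2_{B(s)^{-1}}$. Co-coercivity and Young's inequality give
$$2\langle\zeta,v(x_k)-v(z)\rangle\le\|\bar x-x_k\|^2/(2\lambda)\le Ck^{2\alpha_K-2}\|v(x_k)\|^2.$$
The entries of $B_k$ and $B(s)$ have relative difference $O(1/k)$. The term containing $B_k-B(s)$ therefore contributes at most $s^{-1}\|\zeta\|^2_{B(s)^{-1}}+Ck^{\alpha_K-2}\|v(x_k)\|^2$. By the definition of $\gamma$,
$$\frac d{ds}\frac{\|\zeta\|_{B(s)^{-1}}^2}{(t+1-s)^2}\le\frac{Ck^{2\alpha_K-2}\|v(x_k)\|^2}{(t+1-s)^2}.$$
By Lemma 1(a), the numerator on the right has $L^{q/2}$ norm at most $Ck^{3\alpha_K-\alpha_1-2}\le Ck^{-\eta}$.

At time $k+1$, $\zeta$ jumps by $B_kM_{k+1}$, and its left limit is $\mathcal F_k$-measurable. Apply (6) and Lemma 1(a) at the jumps, and the triangle inequality in $L^{q/2}$ between them. Since $\zeta(1)=0$,
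$$\|B(s)^{-1/2}\zeta(s)\|_{L^q}^2\le C(t+1-s)^2\sum_{1\le k\le s}\frac{k^{-\eta}}{(t+1-k)^2}\le Cs^{-\eta}\min\{s,t+1-s\}.$$
The last step splits the sum at $t/2$ and uses $\eta<1$. Multiplying by $\gamma(s)^2$ proves the first claim, and taking $s=t$ proves the second. ∎

### C. Proof for Lemma 3

**(a)** Let $\varrho=|y-x^*|_{\Lambda^{-1}}$. By (2), (3) and co-coercivity,
$$(\varrho^2)'\le-\alpha_1\varrho^2-2\lambda|g|^2+Ce^{-\eta r/2}\varrho.$$
Since $\eta>\alpha_1$, this gives $\varrho(r)\le Ce^{-\alpha_1r/2}$. Integrating over $[r,r+1]$ then bounds $\int|g|^2$. The bound on $Q$ follows from the triangle inequality and
$$\Lambda(r)\preceq\Lambda(r+\delta)\preceq e\Lambda(r)\qquad(0\le\delta\le2).\tag{8}$$

**(b)** Write $\Delta F=F(r+\delta)-F(r)$. On level $j$, we have $\Lambda(r+\delta)=e^{\alpha_j\delta}\Lambda(r)$. Differentiating $Q_j$ gives
$$\begin{aligned}e^{-\alpha_j\delta}\partial_\delta Q_j&=2\langle\Delta y_j,(\Lambda^{-1}y')_j(r+\delta)\rangle,\\ \partial_rQ_j+\alpha_jQ_j-\partial_\delta Q_j&=-2\langle\Delta y_j,(\Lambda^{-1}y')_j(r)\rangle.\end{aligned}$$
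Add these identities and sum over $j$. Using $\Lambda^{-1}y'=g+\Lambda^{-1}f$, co-coercivity and (3), we obtain
$$\partial_rQ+2\lambda|\Delta g|^2\le\sum_j\Bigl[(1-e^{-\alpha_j\delta})\partial_\delta Q_j-\alpha_jQ_j\Bigr]+Ce^{-\eta r/2}\sqrt Q.\tag{9}$$

Let $\psi_j(\delta)=(1-e^{-\alpha_j\delta})/\delta^2$. With $x=\alpha_j\delta$,
$$\psi_j'(\delta)+\frac{\alpha_j}{\delta^2}=\frac{x(1+e^{-x})-2(1-e^{-x})}{\delta^3}\ge0,$$
because $\tanh(x/2)\le x/2$. Also $\psi_j(1/\omega)\ge\alpha_j\omega-\alpha_j^2/2$.

Divide (9) by $\delta^2$ and integrate by parts over $[1/\omega,2]$. The interior terms are nonpositive, and Cauchy–Schwarz gives $\int\sqrt Q\,\delta^{-2}d\delta\le\sqrt{\omega A}$. Using (a) for the remaining boundary terms,
$$\int_{1/\omega}^2\frac{\partial_rQ}{\delta^2}\,d\delta\le Ce^{-\alpha_1r}-\omega\sum_j\alpha_jQ_j(r,1/\omega)+C\sqrt{\omega e^{-\eta r}A}.$$
The moving lower limit adds $\alpha_i\omega Q(r,1/\omega)$ to the derivative of $A$. The coefficient of $\omega Q_j(r,1/\omega)$ becomes $\alpha_i-\alpha_j$, which is nonpositive for $j\ge i$. This proves (b).

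**(c)** From the definition of $A$,
$$\omega\int_{1/\omega}^{2/\omega}Q(r,\delta)\,d\delta\le4A(r,\omega)/\omega.\tag{10}$$
Both $\phi_\omega$ and the derivative of $(1-e^{-\alpha_j\delta})\phi_\omega(\delta)$ are $O(\omega)$, and $\phi_\omega$ vanishes at the ends of its support. Multiply (9) by $\phi_\omega$, integrate by parts in $\delta$, and integrate over $[r,r+1]$. Using (10) and $e^{-\eta r/2}\sqrt Q\le e^{-\eta r}+Q$ gives the bound on $\int D$.

Next, (2) and integration by parts give
$$\Bigl(\int\phi_\omega\Lambda(r+\delta)\,d\delta\Bigr)g(r)=-\int\Bigl[\phi_\omega'\,\Delta y+\phi_\omega\Lambda(r+\delta)\Delta g+\phi_\omega f(r+\delta)\Bigr]d\delta.$$
Restrict this identity to levels $j\le i$ and take squared $\Lambda(r)^{-1}$ norms. All matrices are diagonal and $\phi_\omega'=O(\omega^2)$. By (3), (8) and (10),
$$E_i(r)\le C\bigl(\omega A(r,\omega)+e^{\alpha_ir}D(r,\omega)+e^{-\eta r}\bigr).$$
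Integrate this inequality over $[r,r+1]$ with $\omega$ fixed at $\omega_i(r)$, and apply the bound on $\int D$. ∎

### D. Proof for Lemma 4

Define
$$\mu_i=\frac{\alpha_1}2\prod_{j<i}\theta_j,\qquad a_i=\min\{\mu_i,\ \eta-\alpha_i/2\}>0.$$
Then $a_1=\alpha_1/2$ and $a_K=a$. The definition of $\theta_i$ is equivalent to
$$\alpha_{i+1}-\theta_i\alpha_i=2\alpha_{i+1}(1-\theta_i).\tag{11}$$

We first check that $a_{i+1}\le\theta_ia_i$. This is clear if $a_i=\mu_i$. Otherwise $\eta-\alpha_i/2<\mu_i\le\alpha_i/2$, so $\eta<\alpha_i$. Then (11) gives
$$\theta_i(\eta-\alpha_i/2)-(\eta-\alpha_{i+1}/2)=(1-\theta_i)(\alpha_{i+1}-\eta)>0.$$

We now prove by induction on $m$ that
$$\bar A(r,\omega_m(r))\le Ce^{-a_mr}\qquad\text{for all }r\ge0.\tag{12}$$
Lemma 3(a) gives $A(r,\omega)\le C\omega e^{-\alpha_1r}$, which settles $m=1$.

Let $m\ge2$ and $L\ge0$. Put $r_m=L$ and $r_i=\theta_ir_{i+1}$ for $i<m$. On $[r_1,L]$, let $\log\omega(r)$ interpolate linearly between the values $\log\omega_i(r_i)$. By (11), its slope on $[r_{i-1},r_i]$ is $\alpha_i$, so Lemma 3(b) applies on each piece.

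Put $\varepsilon=e^{-a_mL}$. Since $a_{i+1}\le\theta_ia_i$, we have $e^{-a_ir_i}\le\varepsilon$ for every $i\le m$. We bound each contribution to $A(r,\omega(r))$.

*Initial value.* Both $A(r_1,\omega(r_1))$ and $\int_{r_1}^Le^{-\alpha_1r}dr$ are at most $Ce^{-a_1r_1}\le C\varepsilon$.

*Slower levels.* Level $j<m$ contributes only for $r\ge r_j$, where $\omega(r)\ge\omega_j(r)$. By Cauchy–Schwarz, (2), (3) and (8),
$$\omega Q_j(r,1/\omega)\le C\int_r^{r+1/\omega(r)}\bigl(E_j(r')+e^{-\eta r'}\bigr)dr'.$$
A given $r'$ lies in the integration interval only if $0\le r'-r\le C/\omega_j(r')$. Fubini's theorem, Lemma 3(c) and the induction hypothesis yield
$$\int_{r_j}^L\omega Q_j(r,1/\omega)\,dr\le C\int_{r_j}^\infty\frac{E_j(r')+e^{-\eta r'}}{\omega_j(r')}\,dr'\le C\sum_{k\ge0}e^{-a_j(r_j+k)}\le C\varepsilon.$$

*Forcing.* At every node, $\omega(r_i)e^{-\eta r_i}\le e^{-a_ir_i}\le\varepsilon$. On $[r_{i-1},r_i]$, the function $\sqrt{\omega e^{-\eta r}}$ is exponential with rate $(\alpha_i-\eta)/2$. If this rate is nonzero, its integral is at most $C\sqrt\varepsilon$. If it is zero, the integral is at most $r_ie^{-\alpha_ir_i/4}\le Ce^{-a_ir_i/2}\le C\sqrt\varepsilon$, because $a_i\le\alpha_1/2<\alpha_i/2$.

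Let $A^*=\max_{r_1\le r\le L}A(r,\omega(r))$. Integrating Lemma 3(b) gives $A^*\le C\varepsilon+C\sqrt{\varepsilon A^*}$, so $A^*\le C\varepsilon$. In particular, $A(L,\omega_m(L))\le Ce^{-a_mL}$ for all $L$. Since $A$ is nondecreasing in $\omega$ and $\omega_m(r)e^{-\eta r}\le e^{-a_mr}$, this proves (12). For $K=1$, (12) is already the lemma.

For $K\ge2$, take $m=K$ and fix $r$ and $\omega\in[\omega_1(r),\omega_K(r)]$. As $L$ increases from $r$ to $r/\prod_j\theta_j$, the value of the interpolating curve at $r$ moves continuously from $\omega_K(r)$ to $\omega_1(r)$. Choose $L$ so that this value is $\omega$. All slopes are at most $\alpha_K$, so
$$\log\omega\ge\alpha_KL/2-\alpha_K(L-r)=\log\omega_K(r)-\alpha_K(L-r)/2.$$
The bound on $A^*$ now gives
$$A(r,\omega)\le Ce^{-aL}\le Ce^{-ar}\bigl(\omega/\omega_K(r)\bigr)^{2a/\alpha_K}.$$

To bound $\bar A$, apply this at each $r'\in[r,r+1]$ with $\max\{\omega,\omega_1(r')\}\le C\omega$ in place of $\omega$. The remaining term satisfies $\omega e^{-\eta r}\le e^{-ar}\omega/\omega_K(r)$, which suffices because $2a/\alpha_K\le1$. ∎

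### E. Proof for Lemma 5

Let $\tau=\log t>2$ and $\Omega=t^{\alpha_K/2}$. For $i\in\{1,2,\dots,\infty\}$, let $y^{(i)}$ solve (2) with forcing
$$f^{(i)}(r)=e^rU(e^r)\,\mathbf 1\{e^r\le t(1-2^{-i})\},$$
and put $g^{(i)}=v(y^{(i)})$. Then $y^{(1)}=y$ and $y^{(\infty)}(\tau)=z(t)$. All these paths agree on $[0,\tau-1]$.

**Step 1: the weighted residual.** For any solution of (2), co-coercivity applied to difference quotients gives $\langle g',y'\rangle\le-\lambda|g'|^2$. Hence
$$\bigl(|g|_\Lambda^2\bigr)'\le|g|_\Lambda^2+2\langle g',y'-f\rangle\le|g|_\Lambda^2-\lambda|g'|^2+|f|^2/\lambda.\tag{13}$$
By Lemmas 3(c) and 4, $|g|_\Lambda^2\le C\Omega t^{-a}$ at some point of $[\tau-2,\tau-1]$. By Lemma 2,
$$\int_{\tau-2}^{\tau+1}|f^{(i)}|^2\le Ct^{\alpha_K-\eta}\int_{t/e^2}^{t(1-2^{-i})}\gamma(s)\,ds\le C\Omega t^{-\nu}\min\{i,\log t\}.$$
Integrating (13) for $y^{(i)}$ from that point gives
$$|g^{(i)}(\tau)|_{\Lambda(\tau)}^2+\int_{\tau-1}^{\tau+1}|(g^{(i)})'|^2\le C\Omega\bigl(t^{-a}+t^{-\nu}\min\{i,\log t\}\bigr).\tag{14}$$
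Since $\Lambda(\tau)\succeq ct^{\alpha_1}I$, the case $i=\infty$ proves the lemma when $\alpha_K<2\alpha_1$. For the other case, it suffices to show that $|g^{(\infty)}(\tau)|^2\le Ct^{-a}$.

**Step 2: the bound for $g(\tau)$.** Let $G_\omega$ be the mean of $g$ over $I_\omega=[\tau,\tau+1/(2\omega)]$. For $r,r'\in I_\omega$, the minimum of the densities $\phi_\omega(\cdot-r)$ and $\phi_\omega(\cdot-r')$ has integral at least an absolute positive constant. Averaging the triangle inequality against this minimum gives
$$|g(r)-g(r')|^2\le C\bigl(D(r,\omega)+D(r',\omega)\bigr).$$
For $\omega_1(\tau)\le\omega\le\Omega$ and $\tilde\omega\in[\omega,2\omega]$, Lemmas 3(c) and 4 therefore yield
$$|G_\omega-G_{\tilde\omega}|^2\le C\omega\int_{I_\omega}D(r,\omega)\,dr\le Ct^{-a}(\omega/\Omega)^{2a/\alpha_K}.$$
Sum the square roots along $\Omega,\Omega/2,\dots$, ending at $\omega_1(\tau)$. The series is geometric, so $|G_\Omega-G_{\omega_1(\tau)}|^2\le Ct^{-a}$.

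At the two ends, (14) with $i=1$ and Lemma 3(a) give
$$|g(\tau)-G_\Omega|^2\le\frac1\Omega\int_\tau^{\tau+1}|g'|^2\le Ct^{-a},\qquad |G_{\omega_1(\tau)}|^2\le2\omega_1(\tau)\int_\tau^{\tau+1}|g|^2\le Ct^{-\alpha_1/2}.$$
As $a\le\alpha_1/2$, we conclude that $|g(\tau)|^2\le Ct^{-a}$.

**Step 3: restoring the forcing.** For finite $i$, let $\hat y,\hat g,\hat f$ be the differences between the quantities with indices $i+1$ and $i$. Co-coercivity gives
$$\bigl(|\hat y|_{\Lambda^{-1}}^2\bigr)'\le-2\lambda|\hat g|^2+2|\hat y|_{\Lambda^{-1}}|\hat f|_{\Lambda^{-1}}.$$
In the variable $s$, $\hat f$ is supported on an interval of length $t2^{-i-1}$, on which $\gamma\le C2^i/t$. Over that interval, Lemma 2 gives
$$\int|\hat f|_{\Lambda^{-1}}\,dr=\int s^{-1/2}|U(s)|_{B(s)^{-1}}\,ds\le C2^{-i/2}t^{-\eta/2}.$$
Since $\hat y(\tau-1)=0$, it follows that
$$\sup_{[\tau-1,\tau]}|\hat y|_{\Lambda^{-1}}^2+\int_{\tau-1}^\tau|\hat g|^2\le C2^{-i}t^{-\eta}\le C2^{-i}t^{-a}/\Omega.$$

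Also $\hat g(\tau-1)=0$. By Cauchy–Schwarz and (14),
$$|\hat g(\tau)|^2\le2\Bigl(\int_{\tau-1}^\tau|\hat g|^2\Bigr)^{1/2}\Bigl(\int_{\tau-1}^\tau|\hat g'|^2\Bigr)^{1/2}\le C(i2^{-i})^{1/2}t^{-a}.$$
The square roots are summable in $i$. Moreover $y^{(i)}(\tau)\to y^{(\infty)}(\tau)$, because the forcings converge in $L^1$. Together with Step 2, this gives $|g^{(\infty)}(\tau)|^2\le Ct^{-a}$. ∎

### F. Proof for Lemma 6

Let $m=\lceil8\sum_{t'\le k<t}p_{1,k}\rceil$. Then $m\le C(1+(t-t')t^{\alpha_1-1})$, and $m\le t$ for large $t$. By Markov's inequality, the walk from $(i_0-m,t)$ reaches $i_0$ by time $t'$ with probability at most $1/8$.

Couple all walks by using one coin for each site and time. Moves have length zero or one, so this coupling preserves order. Comparing with the walk from $(i_0,t')$ shows that the walk from $(i_0-m,t)$ ends in $J$ with probability at most $1/4$. Hence
$$x_t^{(i_0)}-x_t^{(i_0-m)}\ge\tfrac58(\#J)^{-1/2}.$$
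By Cauchy–Schwarz,
$$\|v(x_t)\|^2\ge\frac1{4\lambda^2}\sum_{i=i_0-m}^{i_0-1}\bigl(x_t^{(i+1)}-x_t^{(i)}\bigr)^2\ge\frac c{m\,\#J},$$
which proves the lemma. ∎
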